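# Equilibria of the Two-Period Coincident Peak Shaving Game: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coincident peak charge bills each customer for its demand in the period of highest total demand, so customers who can move load play a game with discontinuous payoffs. The main theorem of Chen, Sethuraman and Xu gives closed forms for a unique pure Nash equilibrium of this game with two agents, two periods and quadratic shifting costs. We show that the theorem is false as printed, and we give a short elementary proof of a corrected version that keeps all five of its formulas. If shifts are capped at the agents' critical points, and ties between the periods are resolved in a direction determined by the instance, then the pure equilibrium exists, is unique, and is given by those formulas. Neither condition can be dropped. With unrestricted shifts, the quasiconcave case holds as printed, the concave case holds exactly when an explicit inequality does, and the non-concave case has no pure equilibrium. The same argument finds all pure equilibria of the two-period game, capped or unrestricted, for any number of agents.

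## I. Introduction

Electricity networks are sized for the highest total load they must carry. A coincident peak (CP) charge passes this cost to customers according to what they consume when that load occurs. A customer can lower its bill in two ways: it can move demand out of the peak period, or it can move the peak to a period in which its own demand is low.

Chen, Sethuraman and Xu [2025], cited below as CSX, model this interaction as a two-period game. Their Theorem 1 asserts that the two-agent game always has a unique pure-strategy Nash equilibrium (NE), and lists it in closed form. Four of the five listed profiles make system demand equal in the two periods. At such a profile an arbitrarily small move can change the billing period. This leads to our question: *When are the listed profiles equilibria, and how little is needed to prove it?*

### A. Summary of main contributions and implications

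The printed theorem cannot be proved at full strength, because it has a counterexample (Remark 1). We prove the following instead.

- **The corrected theorem.** With two agents whose shifts are capped at their critical points, the CSX formulas give the only possible NE. We determine exactly which tie rule makes that profile an NE, and one of the two rules always does (Theorem 1). This covers the whole parameter range of the printed theorem.
- **The role of the caps.** With unrestricted shifts, we give necessary and sufficient conditions for an NE to exist. None exists in the non-concave case (Theorem 2).
- **More agents.** Our equilibrium test for the capped game, and Theorem 2, hold for any number of agents.

CSX argue through a min-max lemma and eight scenarios, several with subcases, and then merge the resulting parameter regions. Our proof uses only the slope of an agent's cost within a period and its jump between periods. These reduce the Nash conditions to one linear equation and one linear inequality per agent. No result from CSX or any other paper is used.

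For tariff design, every pure equilibrium of these models attains the same system peak as centralized control (Proposition 2). Whether such an equilibrium exists, however, can depend on shifting limits and on how ties are billed.

### B. Related work

**CP demand charge.** The model, the three game types and the five formulas are due to CSX. The threshold separating two of the non-concave formulas appears in their appendix, though not in their theorem. Their Lemma 1 also considers small moves that switch the peak. We know of no other proof or correction of their theorem.

Zhang et al. [2026, Section V-C] discuss a two-period example with proportional cost allocation and no shifting penalty. They note that even splitting is an equilibrium under a balanced background load, that off-peak shifting is dominant under a very unbalanced one, and that an equilibrium might not exist in between. Shah and Marden [2025] compare peak pricing mechanisms through approximate equilibria of a multi-period model without quadratic shifting costs.

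**Related game formulations.** The deviation we use at a tie is the familiar undercutting argument of Bertrand competition. Treating the tie rule as part of the solution is the idea of Simon and Zame [1990]. That a cap can sustain a pure equilibrium by preventing overbidding is known from all-pay auctions [Che and Gale, 1998].

## II. Model and Preliminaries

Let $N$ be a finite set of agents. Agent $i$ has baseline demands $X_{i,1},X_{i,2}$ and moves an amount $z_i$ from period 2 to period 1. Its demands become $X_{i,1}+z_i$ and $X_{i,2}-z_i$. It pays a price $\pi>0$ per unit of its demand in the CP period, which is the period of larger total demand. It also bears a shifting penalty $\alpha_i z_i^2$, with $\alpha_i>0$. Throughout, an NE is a pure profile $z$ at which no agent can lower its total cost by changing its own shift.

**Definition 1.** *Critical points, balance points and shifting capabilities.* Following CSX, these are, respectively,
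$$
r_i=\frac{\pi}{2\alpha_i},\qquad b_i=\frac{X_{i,2}-X_{i,1}}{2},\qquad s_i=\min\{r_i,\max\{-r_i,b_i\}\}.
$$
Write $R=\sum_i r_i$ and $b=\sum_i b_i$. Agent $i$ is *capable* if $|b_i|\le r_i$, or equivalently $s_i=b_i$.

As in CSX, we assume $b>0$. For two agents we write $N=\{\mathrm x,\mathrm y\}$ and $z=(x,y)$, and label the agents so that $b_{\mathrm x}>0$.

**Definition 2.** *Game types.* An instance is *concave* if $b>R$, *quasiconcave* if every agent is capable, and *non-concave* otherwise.

We use these names from CSX only as labels for parameter regions. The regions are disjoint, since $b\le R$ when every agent is capable.

Total demand in period 1 exceeds that in period 2 by $2(\sum_i z_i-b)$. We encode the CP period by a sign, $+1$ for period 1 and $-1$ for period 2:
$$
\sigma(z)=\begin{cases}+1,&\sum_i z_i>b,\\ \tau,&\sum_i z_i=b,\\ -1,&\sum_i z_i<b.\end{cases}
$$
A profile with $\sum_i z_i=b$ is a *tie*, and $\tau\in\{+1,-1\}$ is the *tie rule*. CSX take $\tau=+1$.

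Agent $i$'s demand in the CP period is $\tfrac12(X_{i,1}+X_{i,2})+\sigma(z)(z_i-b_i)$. Up to an additive constant, its cost is therefore $c_i^{\sigma(z)}(z_i)$, where
$$
c_i^{\sigma}(t)=\alpha_i t^2+\sigma\pi(t-b_i). \tag{1}
$$

CSX do not specify the strategy sets. They call $y$ unrestricted, while their proofs treat the critical points as limits on shifting. We solve the game under both readings.

**Definition 3.** *Capped and unrestricted games.* Agent $i$ chooses $z_i\in[-r_i,r_i]$ in the *capped* game, and $z_i\in\mathbb R$ in the *unrestricted* game.

## III. Equilibrium Analysis of the CP Shaving Game

We first derive a test for equilibrium and then solve it for two agents.

### A. Game properties

Since $\pi=2\alpha_i r_i$, equation (1) gives
$$
\frac{d}{dt}c_i^{\sigma}(t)=2\alpha_i(t+\sigma r_i), \tag{2}
$$
$$
c_i^{\sigma}(t)-c_i^{-\sigma}(t)=2\pi\sigma(t-b_i). \tag{3}
$$
By (2), within $[-r_i,r_i]$ the cost $c_i^\sigma$ strictly increases as $t$ moves in direction $\sigma$. Equation (3) is the saving from switching the CP period.

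**Proposition 1.** *Equilibrium test for the capped game.* Consider the capped game with any number of agents and tie rule $\tau$. If $b>R$, the unique NE is $(r_i)_{i\in N}$. If $b\le R$, a feasible profile $z$ is an NE if and only if
$$
\sum_i z_i=b\qquad\text{and}\qquad \tau z_i\le\tau s_i\quad\text{for all } i. \tag{4}
$$

*Sketch of the proof.* By (2), each agent wants to move toward a tie. At a tie, the only move worth considering is a very small one that switches the CP period, and (3) decides whether it pays. Appendix A gives the full proof.

### B. Nash equilibrium

Theorem 1 of CSX takes $\tau=+1$. It asserts that the unique NE is $(r_{\mathrm x},r_{\mathrm y})$ in the concave case and $(b_{\mathrm x},b_{\mathrm y})$ in the quasiconcave case. In the non-concave case it gives
$$
\begin{aligned}
&(r_{\mathrm x},\,b-r_{\mathrm x})&&\text{if } b_{\mathrm x}>r_{\mathrm x},\\
&(b+r_{\mathrm y},\,-r_{\mathrm y})&&\text{if } b_{\mathrm y}<-r_{\mathrm y},\\
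&(b-r_{\mathrm y},\,r_{\mathrm y})&&\text{if } b_{\mathrm y}>r_{\mathrm y}.
\end{aligned} \tag{5}
$$

**Remark 1.** *Counterexample to the printed statement.* Let $\pi=1$ and $\alpha_{\mathrm x}=\alpha_{\mathrm y}=0.2$, with baseline demands $(3,10)$ for agent x and $(6,3)$ for agent y. Then $r_{\mathrm x}=r_{\mathrm y}=2.5$, $b_{\mathrm x}=3.5$, $b_{\mathrm y}=-1.5$ and $b=2$. The instance is non-concave, and only the first line of (5) applies. It gives $(2.5,-0.5)$.

This profile is a tie, so period 1 is billed and agent y's total cost is $5.5+0.05=5.55$. By moving to $y=-1.5$, agent y has demand $4.5$ in both periods and total cost $4.5+0.45=4.95$. Hence the profile is not an NE. The deviation is feasible in both games of Definition 3. It is also the strategy that CSX assign to this same agent in their first numerical example.

The first two lines of (5) can also apply together and name different profiles. The following theorem repairs both defects.

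**Theorem 1.** *NE of the two-agent capped game.* Consider the two-agent capped game with $b>0$ and $b_{\mathrm x}>0$, and define $z^*$ by the table below. Under either tie rule, no profile other than $z^*$ is an NE. The profile $z^*$ is an NE exactly when ties are resolved as in the last column.

| Case | Conditions | $z^*$ | Ties go to |
|---|---|---|---|
| 1. Concave | $b>R$ | $(r_{\mathrm x},r_{\mathrm y})$ | either period |
| 2. Quasiconcave | both agents capable | $(b_{\mathrm x},b_{\mathrm y})$ | either period |
| 3a. Non-concave | $b_{\mathrm x}>r_{\mathrm x}$ and $r_{\mathrm x}-r_{\mathrm y}\le b\le R$ | $(r_{\mathrm x},b-r_{\mathrm x})$ | period 2 (either if $b=r_{\mathrm x}-r_{\mathrm y}$) |
| 3b. Non-concave | $b_{\mathrm y}<-r_{\mathrm y}$ and $b\le r_{\mathrm x}-r_{\mathrm y}$ | $(b+r_{\mathrm y},-r_{\mathrm y})$ | period 1 (either if $b=r_{\mathrm x}-r_{\mathrm y}$) |
| 3c. Non-concave | $b_{\mathrm y}>r_{\mathrm y}$ and $b\le R$ | $(b-r_{\mathrm y},r_{\mathrm y})$ | period 2 |

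The cases cover all instances. Where 3a and 3b overlap, they give the same profile.

*Sketch of the proof.* For $b\le R$, sum the inequalities in (4). Either both are tight, or the tie rule is forced and one agent is held at its cap. The equation in (4) then determines the other agent's shift. Appendix B gives the full proof.

Thus, in the capped game with the CSX tie rule, the printed formulas are correct in cases 1, 2 and 3b, and no NE exists in any other instance. Sending ties to period 2 in those instances restores the remaining formulas. We next remove the caps.

**Theorem 2.** *NE of the unrestricted game.* Consider the unrestricted game with $b>0$, any number of agents and either tie rule.

1. In the concave case, the only possible NE is $(r_i)_{i\in N}$. It is an NE if and only if
$$
(b-R+2r_i)^2\ge 4r_ib_i\quad\text{for all } i. \tag{6}
$$
2. In the quasiconcave case, $(b_i)_{i\in N}$ is the unique NE.
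3. In the non-concave case, there is no NE.

*Sketch of the proof.* At a tie the savings (3) sum to zero over the agents. Every agent can now switch the CP period, so at an NE each saving must vanish. Away from a tie, (2) forces $z_i=r_i$. Appendix C gives the full proof, including the check of these two candidates.

The caps in Theorem 1 are therefore a real assumption. Without them, an agent may gain by shifting beyond its critical point in order to move the peak.

## IV. Impact of Customers' Strategic Behavior

The comparison that CSX make with centralized peak shaving holds whenever an equilibrium exists. Let $C(z)$ be the sum of the agents' total costs, and let $\lambda=\min\{1,b/R\}$.

**Proposition 2.** *Peak shaving and efficiency loss.* In the capped or unrestricted game, under either tie rule, $C$ has the unique minimizer $z^{\mathrm{cen}}=(\lambda r_i)_{i\in N}$. Every NE $z$ has the same system peak as $z^{\mathrm{cen}}$, and
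$$
C(z)-C(z^{\mathrm{cen}})=\sum_i\alpha_i(z_i-\lambda r_i)^2 .
$$

*Sketch of the proof.* Every NE has total shift $\min\{b,R\}$, and the rest follows by completing the square. Appendix D gives the full proof.

Any loss at equilibrium thus comes from how the total shift is divided among the agents.

## V. Extension to Multi-agent Games

Theorem 2 already covers any number of unrestricted agents, and Proposition 1 settles the capped concave case. The remaining capped instances are as follows.

**Proposition 3.** *Existence in the multi-agent capped game.* Let $0<b\le R$. The capped game has an NE if and only if $\tau b\le\tau\sum_i s_i$. If $b=\sum_i s_i$, then $(s_i)_{i\in N}$ is the unique NE under either tie rule.

*Sketch of the proof.* Sum the inequalities in (4). Appendix E gives the full proof.

In particular, the multi-agent quasiconcave game has the unique NE $(b_i)_{i\in N}$, with or without caps. This is Proposition 3 of CSX, whose argument uses the theorems of Reny [1999] and Rosen [1965] and a recursive partition of the agents.

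## VI. Numerical Example

Keep the price and baseline demands of Remark 1. The first three rows below are the two-agent examples of CSX, and the fourth is our counterexample. The last three columns record whether $z^*$ is an NE.

| $(\alpha_{\mathrm x},\alpha_{\mathrm y})$ | Case | $z^*$ | Capped, ties to 1 | Capped, ties to 2 | Unrestricted |
|---|---|---|---|---|---|
| $(0.1,0.2)$ | 2 | $(3.5,-1.5)$ | yes | yes | yes |
| $(0.1,0.5)$ | 3b | $(3,-1)$ | yes | no | no |
| $(0.6,0.5)$ | 1 | $(5/6,1)$ | yes | yes | no |
| $(0.2,0.2)$ | 3a | $(2.5,-0.5)$ | no | yes | no |

All three CSX examples lie in cases where their tie rule works for the capped game. The caps matter even in the concave example: by shifting $1.1$ instead of $5/6$, agent x would lower its total cost from about $9.58$ to about $4.83$.

## VII. Discussion and Conclusion

The five formulas of CSX describe the unique pure equilibrium of the two-agent game once shifts are capped at the critical points and ties are resolved as in Theorem 1. They all follow from the linear test (4). Remark 1 shows that the condition on ties is needed, and Theorem 2 shows that the caps cannot simply be removed.

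Our analysis is limited to pure strategies, two periods and quadratic penalties. We do not describe mixed equilibria in instances that have no pure one, and we make no claim about the stability and convergence results of CSX.

## Appendix A. Proof of Proposition 1

If $b>R$, then $\sigma(z)=-1$ at every feasible profile. By (2), $r_i$ is strictly dominant for each agent. Now let $0<b\le R$.

*Every NE is a tie.* Suppose $z$ is not a tie, and put $\sigma=\sigma(z)$. Then $\sigma\sum_i z_i>\sigma b\ge -R$, so some agent has $\sigma z_i>-r_i$. A small move by this agent in direction $-\sigma$ is feasible and keeps the CP period. By (2), it lowers the agent's cost.

*Which ties are NEs.* At a tie, agent $i$ has cost $c_i^\tau(z_i)$. A move in direction $\tau$ keeps the CP period and raises this cost, by (2).

A move in direction $-\tau$ is available exactly when $\tau z_i>-r_i$. Such a move, to a point $t$, switches the CP period and gives cost $c_i^{-\tau}(t)$. By (2), this exceeds $c_i^{-\tau}(z_i)$, and it tends to that value as $t\to z_i$. So when these moves are available, one of them is profitable exactly when $c_i^{-\tau}(z_i)<c_i^\tau(z_i)$. By (3), this means $\tau z_i>\tau b_i$.

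Hence agent $i$ has no profitable move if and only if $\tau z_i\le\max\{-r_i,\tau b_i\}$. Feasibility already gives $\tau z_i\le r_i$, so the condition is equivalent to
$$
\tau z_i\le\min\{r_i,\max\{-r_i,\tau b_i\}\}=\tau s_i. \qquad\blacksquare
$$

## Appendix B. Proof of Theorem 1

Case 1 is part of Proposition 1. Let $b\le R$, and put
$$
\delta=b-s_{\mathrm x}-s_{\mathrm y}=(b_{\mathrm x}-s_{\mathrm x})+(b_{\mathrm y}-s_{\mathrm y}).
$$

*Solving the test.* Condition (4) says that the two numbers $\tau(z_i-s_i)$ are nonpositive and sum to $\tau\delta$. So there is no NE if $\tau\delta>0$, and $(s_{\mathrm x},s_{\mathrm y})$ is the unique NE if $\delta=0$.

If $\tau\delta<0$, some agent $k$ has $\tau b_k<\tau s_k$, which forces $\tau s_k=-r_k$. Feasibility and (4) then give $z_k=s_k$, so the other agent $j$ must play $z_j=b-s_k=s_j+\delta$. This profile is feasible and satisfies (4), because $\tau b\ge -R$ gives
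$$
-r_j\le\tau b+r_k=\tau z_j<\tau s_j\le r_j .
$$
It is therefore the unique NE.

*Reading off the table.* It remains to identify $\delta$ and, when $\delta\ne0$, the agent $k$.

- **Case 2.** Here $s_i=b_i$ for both agents, so $\delta=0$.
- **Case 3a.** Here $s_{\mathrm x}=r_{\mathrm x}$. Since $b_{\mathrm y}=b-b_{\mathrm x}<r_{\mathrm y}$, we have $s_{\mathrm y}=\max\{b_{\mathrm y},-r_{\mathrm y}\}$. Thus $\delta=\min\{b_{\mathrm x}-r_{\mathrm x},\,b-r_{\mathrm x}+r_{\mathrm y}\}\ge0$ and $k=\mathrm x$.
- **Case 3b.** Here $s_{\mathrm y}=-r_{\mathrm y}$ and $s_{\mathrm x}=\min\{b_{\mathrm x},r_{\mathrm x}\}$. Thus $\delta=\max\{b_{\mathrm y}+r_{\mathrm y},\,b-r_{\mathrm x}+r_{\mathrm y}\}\le0$ and $k=\mathrm y$.
- **Case 3c.** Here $s_{\mathrm y}=r_{\mathrm y}$ and $0<b_{\mathrm x}=b-b_{\mathrm y}<r_{\mathrm x}$. Thus $\delta=b_{\mathrm y}-r_{\mathrm y}>0$ and $k=\mathrm y$.

In cases 3a and 3b, $\delta=0$ exactly when $b=r_{\mathrm x}-r_{\mathrm y}$. Both formulas then equal $(s_{\mathrm x},s_{\mathrm y})=(r_{\mathrm x},-r_{\mathrm y})$.

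Finally, in a non-concave instance outside case 3c, at least one of $u=b_{\mathrm x}-r_{\mathrm x}$ and $v=-r_{\mathrm y}-b_{\mathrm y}$ is positive. Since $u-v=b-(r_{\mathrm x}-r_{\mathrm y})$, case 3a applies if $u\ge v$ and case 3b applies if $v\ge u$. So the table covers all instances. $\blacksquare$

## Appendix C. Proof of Theorem 2

*There are two candidates.* Let $z$ be an NE. If $z$ is not a tie, each $z_i$ is a local minimizer of $c_i^\sigma$, where $\sigma=\sigma(z)$. By (2), $z_i=-\sigma r_i$. The value $\sigma=+1$ would require $-R>b$, which is false. So $z=(r_i)_{i\in N}$ and $b>R$.

If $z$ is a tie, then $\tau(z_i-b_i)\le0$ for every $i$. Otherwise, by (3), a small move in direction $-\tau$ would be profitable. These numbers sum to zero, so $z=(b_i)_{i\in N}$.

*The balance points.* When all other agents play their balance points, agent $i$'s cost at $t$ is $\alpha_it^2+\pi|t-b_i|$. This function is convex, with left and right slopes $2\alpha_i(b_i-r_i)$ and $2\alpha_i(b_i+r_i)$ at $b_i$. It is minimized at $b_i$ exactly when $|b_i|\le r_i$. Thus $(b_i)_{i\in N}$ is an NE exactly in the quasiconcave case.

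*The critical points.* Let $b>R$, and let all other agents play their critical points. Since $r_i$ minimizes $c_i^{-1}$ on $\mathbb R$, agent $i$ can gain only by making period 1 the CP period. This happens for $t>t_i:=b-R+r_i$, and also at $t=t_i$ if $\tau=+1$. By (2), the infimum of its cost over these moves is $c_i^{+1}(t_i)$. From (1),
$$
c_i^{+1}(t_i)-c_i^{-1}(r_i)=\alpha_i\big[(t_i+r_i)^2-4r_ib_i\big].
$$
So no agent can gain exactly when (6) holds. All three statements follow. $\blacksquare$

## Appendix D. Proof of Proposition 2

Put $D=b-\sum_i z_i$. Summing (1) shows that $C(z)$ equals $\sum_i\alpha_iz_i^2+\pi|D|$ plus a constant. Completing the square gives, for a constant $K$,
$$
C(z)=K+\sum_i\alpha_i(z_i-\lambda r_i)^2+\pi\big(|D|-\lambda D\big).
$$
The last term is nonnegative. It vanishes when $\sum_i z_i=\min\{b,R\}$, since then either $D=0$, or $D>0$ and $\lambda=1$.

The profile $(\lambda r_i)_{i\in N}$ is feasible and has this total shift, so it is the unique minimizer, with value $K$. By Proposition 1 and Theorem 2, every NE has the same total shift. It therefore has the same system demand in each period, and its excess cost is the middle term. $\blacksquare$

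## Appendix E. Proof of Proposition 3

Feasibility and the inequalities in (4) say that $\tau z_i\in[-r_i,\tau s_i]$ for each $i$. The possible values of $\tau\sum_i z_i$ therefore fill the interval $[-R,\tau\sum_i s_i]$. Since $\tau b\ge-R$, the equation in (4) can be met exactly when $\tau b\le\tau\sum_i s_i$. If equality holds, every $\tau z_i$ must be at its upper endpoint, so $z_i=s_i$ for all $i$. $\blacksquare$
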